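\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\pto}{\xrightarrow{p}}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{An Exchangeability Proof of Bootstrap Validity\\ for the Multiscale Ball Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiscale Ball Conditional Mean Independence (MBCMI) test of Rudkin and
Rudkin adds up local mean contrasts over balls whose centres, radii and metric
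are all estimated. Their central theorem shows that Rademacher multipliers
calibrate the test for iid data. This paper gives a short proof of that
theorem. The contributions of the centres are exchangeable and have bounded
second moments, so a fixed number of centres approximates the whole statistic
uniformly in the sample size. For a fixed number of centres the ordinary
multivariate central limit theorem applies, to the observed and resampled
statistics at once. No empirical-process bound, quantile rate, matrix
approximation or infinite-dimensional limit theorem is needed. Every conclusion
of the original theorem is recovered, without its compact-support, density and
local-mass conditions.
\end{abstract}

\section{Introduction}

An outcome $Y\in\R$ is mean independent of a predictor $X\in\R^d$ when
\begin{equation}
H_0:\quad \E[Y\mid X]=\E[Y]\quad\text{almost surely}.
\label{eq:null}
\end{equation}
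\citet{rr2026}, hereafter RR, test \eqref{eq:null} by placing a ball around each
standardised observation, summing weighted squared differences between ball
means and the overall mean, and maximising over a grid of radii. The null law
depends on the design and on the conditional variance, so critical values come
from a wild bootstrap \citep{wu1986} with random signs. The core of RR's theory
is their Theorem~2, stated in detail in their Appendix~C. For iid data, the
observed and bootstrap statistics have the same Gaussian-chaos limit, and the
test has the correct asymptotic level.

The obstacle is that the geometry is estimated. Each entry of the statistic's
$n\times n$ matrix depends on all the predictors. RR show that this matrix is
close to a population kernel matrix, transfer the approximation to the observed
and bootstrap quadratic forms, and then analyse the resulting degenerate
V-statistics.

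The proof given here never approximates that matrix. It uses two features of the
statistic. First, each centre contributes the square of a linear combination of
outcomes whose coefficient vector has length at most one. Second, the $n$
contributions are exchangeable. Hence the average over the first $k$ centres is
within $O(k^{-1/2})$ of the average over all centres, whatever $n$ is. Only $k$
linear statistics remain, and the estimated geometry need only be consistent for
one ball. Table~\ref{tab:compare} sets the two arguments side by side.

\begin{table}[htbp]
\centering
\caption{Relation to the original proof}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{@{}p{0.2\textwidth}YY@{}}
\toprule
Task & RR, Appendix C & This paper\\
\midrule
Estimated geometry & VC maximal inequality, root-$n$ U-quantile rate, shrinking shells & Laws of large numbers for one ball\\
\addlinespace
Overlapping balls & Five-step reduction to a population kernel & Variance of an exchangeable average\\
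\addlinespace
Limit law & Spectral truncation with tail bounds & Central limit theorem at $k$ centres\\
\addlinespace
Bootstrap law & Second reduction, conditional Lindeberg theorem, conditional tail bounds & Two more blocks in the same iid sum\\
\bottomrule
\end{tabularx}
\end{table}

RR's is the only earlier proof of the theorem known to me. General results
address its last stage. Bootstrap theory for degenerate U- and V-statistics
starts from a fixed kernel \citep{ag1992,hj1993}. Hilbert-space arguments
shorten that theory \citep{dsw2015,fr2022}, and RR use one for their local-power
result, after their matrix reduction. Such arguments still require the statistic
to be represented in a fixed space, whereas here the features and the measure
over centres are both random. Among recent results, \citet{mm2026} justify sign
flips for quadratic statistics with a fixed number of features, and
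\citet{lz2026} justify a wild bootstrap for a distance-based statistic with
errors independent of the predictors. Neither covers the Ball statistic.

The individual devices below are classical. That a few coordinates of an
exchangeable sequence represent its empirical distribution is the basis of the
convergence theory in \citet{kallenberg1973} and \citet{aldous1985}.
\citet{ck1986} derive limits of integral functionals from finite-dimensional
convergence and integrability bounds. Proving conditional convergence through two
independent resamples is due to \citet{hoeffding1952}; \citet{bk2019} give a
general bootstrap version. The statistic and its population feature are RR's.
The contribution here is to apply exchangeability to the centres, which removes
the need for the kernel reduction. The proofs use textbook results only.

Section~\ref{sec:method} recalls the test. Section~\ref{sec:inference} states
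the results, and Section~\ref{sec:conclusion} concludes. The appendices contain
complete proofs.

\section{Multiscale Ball Test}
\label{sec:method}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be the observations. Put $\mu=\E[Y]$,
$u=Y-\mu$ and $Z=D^{-1}(X-\E[X])$, where $D$ is the diagonal matrix of marginal
standard deviations. Fix a finite set $\cQ\subset(0,1)$ of quantile indices. RR
take $\cQ=\{.05,.06,\ldots,.75\}$.

\subsection{Population Criterion}

Let $F$ be the distribution function of the distance between two independent
copies of $Z$, and let $e_q$ be its $q$th quantile. Throughout, $c$ ranges over
the support of the law $P_Z$ of $Z$. The ball probability and Ball feature are
\[
p_q(c)=\Pp\{\|Z-c\|\le e_q\},
\qquad
\Psi_q(c,z)=\frac{\1\{\|z-c\|\le e_q\}-p_q(c)}{\sqrt{p_q(c)}}.
\]
When $e_q>0$, the definition of the support gives $p_q(c)>0$, and
$\E[\Psi_q(c,Z)^2]=1-p_q(c)\le1$. Writing $\Delta_q(c)=\E[\Psi_q(c,Z)u]$, RR's
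population criterion and Ball kernel are
\[
Q(e_q)=\int\Delta_q(c)^2\,P_Z(dc),
\qquad
K_q(z,z')=\int\Psi_q(c,z)\Psi_q(c,z')\,P_Z(dc).
\]

\subsection{Sample Statistic}

Let $\widehat Z_i=\widehat D^{-1}(X_i-\bar X)$, where $\widehat D$ holds the
sample standard deviations, with any zero replaced by one. Let $\widehat e_q$ be
the empirical $q$th quantile of the distances $\|\widehat Z_i-\widehat Z_j\|$,
$i<j$. Set
\[
\widehat J_{q,ij}=\1\{\|\widehat Z_i-\widehat Z_j\|\le\widehat e_q\},
\qquad
N_{qi}=\sum_{j=1}^n\widehat J_{q,ij}.
\]
Centre $i$ is retained if $N_{qi}\ge N_{\min}$. For $y\in\R^n$, with overall
mean $\bar y$ and ball means
$\bar y_{qi}=N_{qi}^{-1}\sum_j\widehat J_{q,ij}y_j$, the statistic is
\[
T_{n,q}(y)=\sum_{i\text{ retained}}N_{qi}(\bar y_{qi}-\bar y)^2 .
\]
Introduce the weights
\[
a_{q,ij}=\1\{N_{qi}\ge N_{\min}\}\,
\frac{\widehat J_{q,ij}-N_{qi}/n}{\sqrt{N_{qi}}}.
\]
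Then, in every sample,
\begin{equation}
T_{n,q}(y)=\sum_{i=1}^n\Bigl(\sum_{j=1}^na_{q,ij}y_j\Bigr)^2,
\qquad
\sum_{j=1}^na_{q,ij}=0,
\qquad
\sum_{j=1}^na_{q,ij}^2\le1.
\label{eq:rows}
\end{equation}
The last sum is $1-N_{qi}/n$ for a retained centre and zero otherwise.

\subsection{Choice of Radius}

Index $q$ is admissible if at least $\gamma n$ centres are retained. RR use
$\gamma=0.2$ and $N_{\min}=10$. The test statistic $T_n^{\max}$ is the largest
$T_{n,q}(Y_1,\ldots,Y_n)$ over admissible indices, or zero if there are none.
Admissibility depends on the predictors alone.

\section{Inference and Theory}
\label{sec:inference}

\subsection{Asymptotic Framework}

\begin{assumption}[Design]
\label{ass:design}
The observations are iid, and each coordinate of $X$ has finite positive
variance. For each $q\in\cQ$, $F$ is continuous at $e_q$ and
$F(e_q-t)<q<F(e_q+t)$ for all $t>0$. Also $N_{\min}=o(n)$, and $\gamma\in(0,1)$
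is fixed.
\end{assumption}

\begin{assumption}[Null errors]
\label{ass:null}
$\E[u^2]>0$ and, for some constant $\kappa$, $\E[u\mid X]=0$ and
$\E[u^4\mid X]\le\kappa$ almost surely.
\end{assumption}

Assumption~\ref{ass:design} gives $F(e_q)=q$ and $e_q>0$.
Assumption~\ref{ass:null} gives $\E[u^2\mid X]\le\sqrt\kappa$.

Both assumptions follow from the hypotheses of RR's Theorem~2. Their predictors
have compact support and positive marginal variances. Their $F$ has a positive
continuous density near each $e_q$. Their errors have conditional variances
bounded away from zero and bounded conditional moments of order $4+\eta$.

\subsection{IID Calibration}

A bootstrap sample is $Y_j^*=\bar Y+\xi_j(Y_j-\bar Y)$, where the $\xi_j$ are iid
Rademacher signs independent of the data. Stars denote quantities computed from
this sample, and $\Pp^*$, $\E^*$ and $\mathcal L^*$ condition on the data. Put
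\[
V_n=\bigl(n^{-1}T_{n,q}(Y_1,\ldots,Y_n)\bigr)_{q\in\cQ},
\qquad
V_n^*=\bigl(n^{-1}T_{n,q}(Y_1^*,\ldots,Y_n^*)\bigr)_{q\in\cQ}.
\]
For $\alpha\in(0,1)$, the ideal critical value and the Monte Carlo $p$-value
from $B$ draws are
\[
c_n^*=\inf\{x:\Pp^*(T_n^{*,\max}\le x)\ge1-\alpha\},
\qquad
\widehat\pi_n=\frac{1+\sum_{b=1}^B\1\{T_{n,b}^{*,\max}\ge T_n^{\max}\}}{B+1}.
\]
The limit is built from a centred Gaussian field $G_q(c)$, constructed in
Appendix~\ref{app:field}, with covariance
\begin{equation}
\Gamma_{qq'}(c,c')=\E[\Psi_q(c,Z)\Psi_{q'}(c',Z)u^2].
\label{eq:cov}
\end{equation}
Set $\cV_q=\int G_q(c)^2\,P_Z(dc)$ and $\cV=(\cV_q)_{q\in\cQ}$.

\begin{theorem}[Rademacher validity for the raw maximum]
\label{thm:main}
Let Assumptions~\ref{ass:design} and~\ref{ass:null} hold.
\begin{enumerate}
\item[(a)] $V_n\Rightarrow\cV$ and
$d_{\mathrm{BL}}\{\mathcal L^*(V_n^*),\mathcal L(\cV)\}\pto0$, where
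$d_{\mathrm{BL}}$ is bounded-Lipschitz distance.
\item[(b)] The $\cV_q$ are quadratic forms in one sequence $(\zeta_r)$ of iid
standard normal variables, and none has an atom. Each $\cV_q$ has the law of
$\sum_r\lambda_{q,r}\zeta_r^2$, where the $\lambda_{q,r}\ge0$ are the
eigenvalues of the kernel $K_q(z,z')uu'$ under the law of $(Z,u)$.
\item[(c)] All indices are admissible with probability tending to one, and
$n^{-1}T_n^{\max}\Rightarrow\max_q\cV_q$, which has no atom. Moreover
$\Pp(T_n^{\max}>c_n^*)\to\alpha$, and $\Pp(\widehat\pi_n\le\alpha)\to\alpha$
if $B=B_n\to\infty$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains RR's Theorem~2, together with the detailed
version and its corollary in their Appendix~C. The proof finds the joint limit
at $k$ centres for the data and two bootstrap draws, and then lets $k$ grow.
Its only geometric input is Lemma~\ref{lem:row}, which concerns one row of
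weights. That lemma also yields RR's Theorem~1, which describes the statistic
away from the null.

\begin{proposition}[Fixed-grid limit and consistency]
\label{prop:consistency}
Let Assumption~\ref{ass:design} hold and $\E[Y^2]<\infty$. Then
$n^{-1}V_{n,q}\pto Q(e_q)$ for each $q$, and
$n^{-2}T_n^{\max}\pto\max_qQ(e_q)$. If this maximum is positive, the test is
consistent with any critical value that is $o_p(n^2)$, and $c_n^*$ is such a
value.
\end{proposition}

\subsection{Scope and Limitations}

Theorem~\ref{thm:main} does not need compact support, a cone condition, a
predictor density, uniform local mass, a shell bound or a lower bound on the
conditional variance. Sparse balls are harmless because \eqref{eq:rows} holds
however small $N_{qi}$ is. RR's requirement that some Ball kernel be nonzero is
automatic, by part (b).

Assumption~\ref{ass:design} allows every predictor law with a density, connected
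support and finite variances. In that case the pairwise distance has no atoms
and its support is an interval. This covers the Gaussian, $t_5$, lognormal and
mixture laws that RR examine by simulation.

The grid and the data-generating law remain fixed as $n$ grows, as they do in
RR. Their local-power proposition and their extension to serial data are
separate results and are not treated here.

\section{Conclusion}
\label{sec:conclusion}

Validity of the Rademacher calibration follows from two choices in the design of
the MBCMI test. Weighting by ball size bounds the coefficients at every centre,
and using all observations as centres makes the contributions exchangeable.
Together they reduce the problem to a finite-dimensional central limit theorem,
under weaker conditions than the original proof requires.

\appendix

\section*{Appendix Guide}

Appendix~\ref{app:sample} proves two lemmas, and Appendix~\ref{app:calibration}
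deduces Theorem~\ref{thm:main}. Appendix~\ref{app:grid} proves
Proposition~\ref{prop:consistency} and is not needed for the theorem.

\section{Sample Statistic and Exchangeable Centres}
\label{app:sample}

The estimates $\widehat D$, $\widehat e_q$ and $\bar Y$ are symmetric functions
of the sample. Relabelling the observations, with their bootstrap signs,
therefore just relabels the centres, and it preserves the joint law. This is
what ``symmetry'' means below.

\begin{lemma}[One ball]
\label{lem:row}
Under Assumption~\ref{ass:design}, each $q\in\cQ$ is admissible with probability
tending to one, and
\[
\rho_{n,q}:=\Bigl[\sum_{j=1}^n
\bigl\{a_{q,1j}-n^{-1/2}\Psi_q(Z_1,Z_j)\bigr\}^2\Bigr]^{1/2}\pto0.
\]
\end{lemma}

\begin{proof}
Suppress the subscript $q$. Put $R_{ij}=\|Z_i-Z_j\|$,
$\widehat R_{ij}=\|\widehat Z_i-\widehat Z_j\|$ and $J_{ij}=\1\{R_{ij}\le e\}$.
Since $\widehat Z_i-\widehat Z_j=\widehat D^{-1}D(Z_i-Z_j)$,
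\begin{equation}
|\widehat R_{ij}-R_{ij}|\le\epsilon_nR_{ij}\quad\text{for all }i,j,
\qquad
\epsilon_n:=\|\widehat D^{-1}D-I\|_{\mathrm{op}}\pto0.
\label{eq:scale}
\end{equation}
The proportion of pairs $i<j$ with $R_{ij}\le x$ has mean $F(x)$. Its variance
is $O(1/n)$, because disjoint pairs are independent. Taking $x=e\pm t$ shows
that the empirical $q$th quantile of the $R_{ij}$ tends to $e$ in probability.
By \eqref{eq:scale} and monotonicity of quantiles, so does $\widehat e$. Thus
$\widehat R_{12}-\widehat e\pto R_{12}-e$. This limit is almost surely nonzero,
so $\Pp(\widehat J_{12}\ne J_{12})\to0$.

Let $m_n=n^{-1}\sum_j|\widehat J_{1j}-J_{1j}|$. By symmetry,
$\E[m_n]\le\Pp(\widehat J_{12}\ne J_{12})\to0$. The law of large numbers for
the $J_{1j}$, given $Z_1$, now yields
\[
\widehat p:=N_1/n\pto p:=p(Z_1)>0.
\]
Hence $\Pp(N_1<N_{\min})\to0$. This probability is the expected proportion of
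discarded centres, so Markov's inequality gives admissibility. When centre $1$
is retained, $\sqrt n\,a_{1j}=\widehat J_{1j}\widehat p^{\,-1/2}-\widehat p^{\,1/2}$,
while $\Psi(Z_1,Z_j)=J_{1j}p^{-1/2}-p^{1/2}$. On that event the triangle
inequality gives
\[
\rho_n\le(m_n/\widehat p)^{1/2}
+|\widehat p^{\,-1/2}-p^{-1/2}|+|\widehat p^{\,1/2}-p^{1/2}|\pto0.
\qedhere
\]
\end{proof}

\begin{lemma}[Exchangeable averages]
\label{lem:exch}
If $C_1,\ldots,C_n$ are exchangeable, nonnegative and square-integrable, then
for $1\le k\le n$,
\[
\E\Bigl(\frac1n\sum_{i\le n}C_i-\frac1k\sum_{i\le k}C_i\Bigr)^2
\le\frac{\E[C_1^2]}{k}.
\]
\end{lemma}

\begin{proof}
The difference is $\sum_it_iC_i$ with $\sum_it_i=0$ and $\sum_it_i^2=1/k-1/n$.
Its second moment is therefore $(1/k-1/n)(\E[C_1^2]-\E[C_1C_2])$.
\end{proof}

\section{IID Calibration}
\label{app:calibration}

\subsection{The Gaussian field}
\label{app:field}

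Let $W=(Z,u)$, let $(f_r)$ be any orthonormal basis of $L^2(P_W)$, and let
$(\zeta_r)$ be iid standard normal variables independent of the data. Define
\[
\beta_{qr}(c)=\E[\Psi_q(c,Z)\,u\,f_r(W)],
\qquad
G_q(c)=\sum_r\zeta_r\beta_{qr}(c).
\]
Parseval's identity gives
$\sum_r\beta_{qr}(c)\beta_{q'r}(c')=\Gamma_{qq'}(c,c')$, and
$\Gamma_{qq}(c,c)\le\sqrt\kappa$. The series therefore converges almost surely
for each $c$, and also in $L^2(\Pp\otimes P_Z)$. As a limit of jointly
measurable partial sums, $G$ has a jointly measurable version. It is centred
Gaussian with covariance \eqref{eq:cov}, and $\E[G_q(c)^4]\le3\kappa$.

\subsection{Observed and bootstrap limits}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\xi_j^0=1$ for all $j$, and let $(\xi_j^1)$ and $(\xi_j^2)$ be two
independent sequences of bootstrap signs. For $b=0,1,2$ set
\[
S_{qi}^b=\sum_{j=1}^na_{q,ij}\xi_j^b(u_j-\bar u),
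\qquad
V_{n,q}^b=\frac1n\sum_{i=1}^n(S_{qi}^b)^2.
\]
By \eqref{eq:rows}, $V_n^0=V_n$, and $V_n^1,V_n^2$ are conditionally independent
copies of $V_n^*$. Let $G^0,G^1,G^2$ be independent copies of $G$, independent
of the data, with corresponding vectors $\cV^0,\cV^1,\cV^2$. The first two steps
show that
\begin{equation}
(V_n^0,V_n^1,V_n^2)\Rightarrow(\cV^0,\cV^1,\cV^2).
\label{eq:joint}
\end{equation}
Both use the fact that, given all predictors and signs, the $u_j$ are
independent and centred, with second moments at most $\sqrt\kappa$ and fourth
moments at most $\kappa$.

\medskip
\emph{Step 1: a fixed number of centres.}
For the first centre,
\[
S_{q1}^b-\frac1{\sqrt n}\sum_j\Psi_q(Z_1,Z_j)\xi_j^bu_j
=\sum_j\Bigl\{a_{q,1j}-\frac{\Psi_q(Z_1,Z_j)}{\sqrt n}\Bigr\}\xi_j^bu_j
-\bar u\sum_ja_{q,1j}\xi_j^b.
\]
Given predictors and signs, the first term on the right has second moment at
most $\sqrt\kappa\,\rho_{n,q}^2$. By \eqref{eq:rows}, the second term is zero
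for $b=0$, and for $b=1,2$ its second moment given the data is at most
$\bar u^2$. Both terms are $o_p(1)$, by Lemma~\ref{lem:row} and $\bar u\pto0$.

Fix $k$. By symmetry the same holds at each centre $i\le k$. The summands with
$j\le k$ contribute $O_p(n^{-1/2})$, so
\[
S_{qi}^b=\frac1{\sqrt n}\sum_{j=k+1}^n\Psi_q(Z_i,Z_j)\xi_j^bu_j+o_p(1),
\qquad i\le k.
\]
Given $Z_1,\ldots,Z_k$, these summands are iid centred vectors with finitely
many coordinates $(b,q,i)$. Since $\E[\xi_j^b\xi_j^{b'}]=\1\{b=b'\}$, their
covariance is $\1\{b=b'\}\Gamma_{qq'}(Z_i,Z_{i'})$. Apply the multivariate
central limit theorem, and integrate over $Z_1,\ldots,Z_k$ by dominated
convergence. This gives
\begin{equation}
\bigl(S_{qi}^b\bigr)_{b,\,q,\,i\le k}\Rightarrow
\bigl(G_q^b(Z_i)\bigr)_{b,\,q,\,i\le k}.
\label{eq:fidi}
\end{equation}

\medskip
\emph{Step 2: all centres.}
Write $S_{q1}^b=\sum_jw_ju_j$, where $w$ is the vector $(a_{q,1j}\xi_j^b)_j$
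with its average subtracted. Centring does not increase length, so
$\sum_jw_j^2\le1$. Given predictors and signs, the fourth moment of $S_{q1}^b$
is thus at most
\[
\kappa\sum_jw_j^4+3\kappa\sum_{j\ne l}w_j^2w_l^2\le3\kappa.
\]
By symmetry, the variables $(S_{qi}^b)^2$, $i\le n$, are exchangeable, so
Lemma~\ref{lem:exch} applies to them. Given $G^b$, the variables $G_q^b(Z_i)^2$
are iid with mean $\cV_q^b$. Hence, for all $n\ge k$,
\[
\E\Bigl\{V_{n,q}^b-\frac1k\sum_{i\le k}(S_{qi}^b)^2\Bigr\}^2\le\frac{3\kappa}k,
\qquad
\E\Bigl\{\cV_q^b-\frac1k\sum_{i\le k}G_q^b(Z_i)^2\Bigr\}^2\le\frac{3\kappa}k.
\]
Let $\varphi:\R^{3|\cQ|}\to\R$ be bounded and $1$-Lipschitz for the $\ell^1$
norm. These two bounds and \eqref{eq:fidi} give
\[
\limsup_{n\to\infty}
\bigl|\E\varphi(V_n^0,V_n^1,V_n^2)-\E\varphi(\cV^0,\cV^1,\cV^2)\bigr|
\le6|\cQ|\sqrt{3\kappa/k}.
\]
Letting $k\to\infty$ proves \eqref{eq:joint}. In particular,
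$V_n\Rightarrow\cV$.

\medskip
\emph{Step 3: conditioning on the data.}
For bounded continuous $\varphi$ on $\R^{|\cQ|}$, put
$M_n=\E^*\varphi(V_n^*)$. By \eqref{eq:joint},
\[
\E[M_n]=\E\varphi(V_n^1)\to\E\varphi(\cV),
\qquad
\E[M_n^2]=\E[\varphi(V_n^1)\varphi(V_n^2)]\to\{\E\varphi(\cV)\}^2.
\]
Hence $M_n\pto\E\varphi(\cV)$. Apply this to a countable
convergence-determining family of functions $\varphi$. By diagonal extraction,
every subsequence has a further subsequence along which
$\mathcal L^*(V_n^*)\Rightarrow\mathcal L(\cV)$ almost surely. Since
$d_{\mathrm{BL}}$ metrises weak convergence, (a) follows.
\end{proof}

\subsection{Form of the limit and level}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
With inner products in $L^2(P_Z)$,
\[
\cV_q=\sum_{r,s}\zeta_r\zeta_s\langle\beta_{qr},\beta_{qs}\rangle,
\]
where the sums over $r,s\le R$ converge in $L^1$ as $R\to\infty$.

Since $\int p_q\,dP_Z=q<1$, the set of $c$ with $p_q(c)<1$ has positive
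measure. For such $c$, the function $\Psi_q(c,\cdot)$ never vanishes, so
$\Gamma_{qq}(c,c)>0$. Hence $\|\beta_{qr}\|>0$ for some $r$. Given the other
normal variables, $\cV_q$ is a quadratic polynomial in $\zeta_r$ with leading
coefficient $\|\beta_{qr}\|^2$. It therefore has no atom.

Finally, $\beta_{qr}=A_qf_r$ for the Hilbert--Schmidt operator
$A_qf=\E[\Psi_q(\cdot,Z)uf(W)]$. By Fubini's theorem, $A_q^*A_q$ has kernel
$K_q(z,z')uu'$. Part (a) shows that the law of $\cV$ does not depend on the
basis, so for a given $q$ we may take $(f_r)$ to be an eigenbasis of $A_q^*A_q$.
Then $\langle\beta_{qr},\beta_{qs}\rangle=\lambda_{q,r}\1\{r=s\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Lemma~\ref{lem:row}, with probability tending to one all indices are
admissible, in the sample and in every bootstrap draw. Part (a) then gives
$n^{-1}T_n^{\max}\Rightarrow\max_q\cV_q$. The distribution function $H$ of this
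limit is continuous, because
$\Pp(\max_q\cV_q=x)\le\sum_q\Pp(\cV_q=x)=0$.

Weak convergence to a continuous distribution function is uniform (P\'olya's
theorem). Applied along the subsequences of Step~3, this gives
\[
\sup_x\bigl|\Pp^*(n^{-1}T_n^{*,\max}<x)-H(x)\bigr|\pto0.
\]
The ideal $p$-value $\pi_n=\Pp^*(T_n^{*,\max}\ge T_n^{\max})$ thus equals
$1-H(n^{-1}T_n^{\max})+o_p(1)$, and is asymptotically uniform on $(0,1)$. Since
\[
\{\pi_n<\alpha\}\subseteq\{T_n^{\max}>c_n^*\}\subseteq\{\pi_n\le\alpha\},
\]
the rejection probability tends to $\alpha$. Given the data, the count in
$\widehat\pi_n$ is binomial with parameters $B$ and $\pi_n$. Hence
$\widehat\pi_n-\pi_n=O_p(B^{-1/2})$, which proves the last claim.
\end{proof}

\section{Fixed-Grid Asymptotics}
\label{app:grid}

\begin{proof}[Proof of Proposition~\ref{prop:consistency}]
Fix $q$. Put $L_i=n^{-1/2}\sum_ja_{q,ij}u_j$ and $s_n^2=n^{-1}\sum_ju_j^2$, so
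that $n^{-1}V_{n,q}=n^{-1}\sum_iL_i^2$. By the Cauchy--Schwarz inequality,
\[
|L_1|\le s_n,
\qquad
\Bigl|L_1-\frac1n\sum_j\Psi_q(Z_1,Z_j)u_j\Bigr|\le\rho_{n,q}s_n\pto0.
\]
The law of large numbers, given $Z_1$, yields $L_1\pto\Delta_q(Z_1)$. The sample
means $s_n^2$ are uniformly integrable, so $\Delta_q(Z_1)^2$ is integrable and
$\E|L_1^2-\Delta_q(Z_1)^2|\to0$. By symmetry,
\[
\frac1n\sum_iL_i^2=\frac1n\sum_i\Delta_q(Z_i)^2+o_p(1)\pto Q(e_q).
\]
The limit of the maximum and the consistency claim follow, because all indices
are admissible with probability tending to one. Lastly, \eqref{eq:rows} and
$\E[Y^2]<\infty$ give
\[
\E^*[T_n^{*,\max}]\le|\cQ|\,n\max_j(Y_j-\bar Y)^2=o_p(n^2),
\]
and Markov's inequality gives $c_n^*\le\E^*[T_n^{*,\max}]/\alpha$.
\end{proof}

\end{document}
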